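\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{On the most informative intermediate Marginals\\ in Martingale Optimal Transportation}
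\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far options with intermediate maturities can tighten the model-independent price bounds of a derivative on one asset. The marginals at the $n$ monitoring dates are arbitrary laws in convex order. The payoff is continuous, has an integrable bound and satisfies a path-dependent Spence--Mirrlees condition, as discretely monitored variance swaps do. We show that one explicit family of intermediate marginals, built from the tangents of Az\'ema and Yor, makes the upper bound as small as possible for all such payoffs at once. Its mirror image makes the lower bound as large as possible. The two optimal values are prices in explicit Markov models. The interval between them consists exactly of the prices that intermediate marginals can enforce, and exactly of the prices in calibrated local volatility martingales in the sense of Lowther.

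We also characterize, by a convex hull identity for call prices, the families of marginals that admit only one martingale. If the initial law has no atoms, these are precisely the extreme families with that initial law.
\end{abstract}

\section{Introduction}

Let a derivative pay $c(S_{t_1},\dots,S_{t_n})$, where $S$ is the price of a single asset. Call prices for the maturities $t_1<\dots<t_n$ determine the laws $\mu_1,\dots,\mu_n$ of the asset at these dates \cite{BL}. Martingale optimal transport (MOT) bounds the price of the derivative by the extreme values of $\E_\Q[c]$ over all martingale laws $\Q$ with these marginals \cite{BHP,BJ,HT}.

Options are also traded for maturities between the monitoring dates. Sester \cite{Ses} showed that calibrating to them can tighten the bounds, although the payoff does not involve the additional dates. For a given intermediate marginal he obtained equivalent conditions for an improvement and an inf-sup representation of its size. The improvements in his examples range from zero to a complete collapse of the price interval. This raises two questions. What is the largest improvement that intermediate marginals can produce, and which marginals produce it? And when do the bounds coincide for every payoff?

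The first question is a min-max problem. The upper bound is a concave function of the intermediate marginals, and it has to be \emph{minimized} over all paths from $\mu_1$ to $\mu_n$ that increase in convex order and pass through the given laws. It is therefore not a convex problem. We solve it for payoffs with
\[
\partial_i\partial_j\partial_k\, c\ge 0\qquad\text{for all } i<j\le k .
\]
For $n=2$ this is the martingale Spence--Mirrlees condition of \cite{HT}. The solution does not depend on the payoff. Between consecutive marginals $\mu$ and $\nu$ it has the put prices
\[
\max\Big\{\int (z-x)^+\,\mu(\mathrm{d}x),\ \int_0^\theta \big(z-G_\nu(s)\big)^+\D s\Big\},\qquad \theta\in[0,1],
\]
where $G_\nu$ is the quantile function of $\nu$. In an example from \cite{Ses}, one intermediate marginal lowers the upper bound from $1/2$ to $0$. Our result shows that the best possible value is $-\frac{\pi}{20}-\frac{2}{75}(1+e^{-\pi/2})\approx-0.189$.

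Earlier work on Spence--Mirrlees payoffs keeps all marginals fixed. For two marginals the optimizer is the left-curtain coupling \cite{BJ,HT}. For payoffs depending on the first and one later date, it was extended to finitely many marginals in \cite{NST} and to a continuum in \cite{BHJ}. These results solve the inner problem for such payoffs, whereas we optimize over the marginals. The tangent construction in our solution comes from the Skorokhod embeddings of Chacon and Walsh \cite{CW} and of Az\'ema and Yor \cite{AY}, in Hobson's version for general starting laws \cite{Hob}. It is known for maximizing the running maximum, and Lowther \cite{Low} used it as a building block for fitting martingales to marginals. The extremal property proved here is of a different kind, since it concerns only the joint law at the monitoring dates. Concerning the second question, it is known that extreme families of marginals admit only one martingale \cite{Low,BHJ}.

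We make two contributions. The main one is Theorem~\ref{thm_main}, the solution of the min-max problem. The key observation is that, whatever finitely many intermediate marginals are prescribed, some calibrated model has totally positive transitions. This property is familiar from one-dimensional diffusions \cite{KM,Kar}. It yields a differential inequality for the conditional call prices, and the Az\'ema--Yor marginals force equality in it. The second contribution is Theorem~\ref{thm_unique}, a necessary and sufficient condition for the marginals to determine the martingale. It contains a converse to the result of \cite{Low,BHJ} for initial laws without atoms.

Section~\ref{sec_main} gives the setting and the results, including what can be achieved with finitely many additional maturities. Section~\ref{sec_examples} contains examples, and Section~\ref{sec_proofs} contains all proofs.

\section{Setting and Main Results}\label{sec_main}

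\subsection{Setting}

All measures on $\R$ are assumed to have a finite first moment, and $\preceq$ denotes the convex order. For a finite measure $\mu$ we write
\[
P_\mu(z):=\int(z-x)^+\,\mu(\mathrm{d}x),\qquad C_\mu(z):=\int(x-z)^+\,\mu(\mathrm{d}x).
\]
For a probability measure, $F_\mu$ is the distribution function and $G_\mu$ is the left-continuous quantile function.

We fix $n\ge2$, dates $0\le t_1<\dots<t_n$ and probability measures $\mu_1\preceq\dots\preceq\mu_n$. An \emph{interpolation} is a family $\Gamma=(\gamma_t)_{t\in T}$ of probability measures increasing in convex order, where $\{t_1,\dots,t_n\}\subseteq T\subseteq[t_1,t_n]$ and $\gamma_{t_i}=\mu_i$ for all $i$. The set $T$ may be finite or infinite. Let $\M(\Gamma)$ be the set of laws on $\R^T$ under which the canonical process $S$ is a martingale with $S_t\sim\gamma_t$ for all $t\in T$. This set is not empty \cite{Str,Kel}. The price bounds given $\Gamma$ are
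\[
\underline\Pi_\Gamma(c):=\inf_{\Q\in\M(\Gamma)}\E_\Q[c],\qquad
\overline\Pi_\Gamma(c):=\sup_{\Q\in\M(\Gamma)}\E_\Q[c],
\]
where $\E_\Q[c]$ stands for $\E_\Q[c(S_{t_1},\dots,S_{t_n})]$. For $T=\{t_1,\dots,t_n\}$ these are the usual MOT bounds.

A function on a subset of $\R$ is called convex if it satisfies the convexity inequality for every three points of that set. A function on a product of subsets of $\R$ is \emph{directionally convex} if it is convex in each variable and has increasing differences in each pair of variables. For smooth functions on a product of intervals, this means that all second derivatives are nonnegative.

\begin{asu}\label{asu}
Let $I$ be an interval with $\mu_n(I)=1$, so that $\mu_i(I)=1$ for all $i$. The payoff $c:I^n\to\R$ is continuous and has the following properties.
\begin{itemize}
\item[(i)] We have $|c(x)|\le\sum_{i=1}^n\psi_i(x_i)$ for some $\mu_i$-integrable Borel functions $\psi_i:I\to[0,\infty)$.
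\item[(ii)] For all $k<n$ and all $p,p'\in I^k$ with $p\le p'$ componentwise, the function $c(p',\cdot)-c(p,\cdot)$ is directionally convex on $I^{n-k}$.
\end{itemize}
\end{asu}

For smooth $c$, condition (ii) says that $\partial_i\partial_j\partial_kc\ge0$ whenever $i<j\le k$. It holds for all sums $\sum_{i<j}c_{ij}(x_i,x_j)$ with $\partial_x\partial_y^2c_{ij}\ge0$. These include the variance swap $\sum_i\log^2(x_{i+1}/x_i)$ on $I=(0,\infty)$ and the weighted variance $\sum_ix_i(x_{i+1}-x_i)^2$. It also holds for Asian payoffs $g(\sum_iw_ix_i)$ with $w_i\ge0$ and $g'''\ge0$.

\subsection{The Largest Degree of Improvement}

\begin{defn}
Let $\mu\preceq\nu$. The \emph{upward} and \emph{downward Az\'ema--Yor interpolations} $(\alpha_\theta)_{\theta\in[0,1]}$ and $(\beta_\theta)_{\theta\in[0,1]}$ of $(\mu,\nu)$ are given by
\begin{align*}
P_{\alpha_\theta}(z)&:=\max\Big\{P_\mu(z),\ \int_0^\theta\big(z-G_\nu(s)\big)^+\D s\Big\},\\
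C_{\beta_\theta}(z)&:=\max\Big\{C_\mu(z),\ \int_{1-\theta}^1\big(G_\nu(s)-z\big)^+\D s\Big\}.
\end{align*}
We denote by $\Gamma^\up$ the interpolation on $T=[t_1,t_n]$ that prescribes, at time $t_i+\theta(t_{i+1}-t_i)$, the measure $\alpha_\theta$ of the pair $(\mu_i,\mu_{i+1})$. We define $\Gamma^\dn$ in the same way with $\beta_\theta$.
\end{defn}

The first right-hand side is convex in $z$ and increases from $P_\mu$ to $P_\nu$ as $\theta$ goes from $0$ to $1$. Hence it defines probability measures that increase in convex order from $\mu$ to $\nu$. The downward interpolation is obtained by reflecting both marginals at the origin, interpolating upward and reflecting back.

To describe the resulting model, we set for $u\in[0,1]$ and $a,z\in\R$
\begin{equation}\label{eq_Lambda}
\begin{gathered}
R(u,a):=C_\nu(a)-\int_u^1\big(G_\mu(v)-a\big)\D v,\qquad
\Lambda_{\mu,\nu}(u,z):=C_\nu(z)\exp\Big(-\int_u^1h(v,z)\D v\Big),\\
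\text{where}\quad h(v,z):=\sup_{a\le z}\frac{(G_\mu(v)-a)^+}{R(v,a)}\quad\text{for } v\in(0,1).
\end{gathered}
\end{equation}
Here $R\ge0$ because $C_\nu\ge C_\mu$. We use the conventions $0/0=0$ and $r/0=\infty$ for $r>0$.

\begin{prop}\label{prop_model}
The sets $\M(\Gamma^\up)$ and $\M(\Gamma^\dn)$ each consist of a single law, denoted by $\Q^\up$ and $\Q^\dn$. Both laws are Markov. For $i<n$ and $x,z\in\R$,
\begin{equation}\label{eq_formula}
\E_{\Q^\up}\big[(S_{t_{i+1}}-z)^+\one_{\{S_{t_i}\le x\}}\big]=\Lambda_{\mu_i,\mu_{i+1}}\big(F_{\mu_i}(x),z\big).
\end{equation}
\end{prop}

Together with the Markov property, \eqref{eq_formula} determines the law of $(S_{t_1},\dots,S_{t_n})$ under $\Q^\up$. Reflection gives the law under $\Q^\dn$. We can now state the main result.

\begin{thm}\label{thm_main}
Let $c$ satisfy Assumption~\ref{asu}.
\begin{itemize}
\item[(i)] With $\Gamma$ ranging over all interpolations,
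\[
\min_\Gamma\overline\Pi_\Gamma(c)=\E_{\Q^\up}[c]\ \le\ \E_{\Q^\dn}[c]=\max_\Gamma\underline\Pi_\Gamma(c).
\]
The minimum is attained by $\Gamma^\up$ and the maximum by $\Gamma^\dn$.
\item[(ii)] For $p\in\R$, there is an interpolation $\Gamma$ with $\underline\Pi_\Gamma(c)=\overline\Pi_\Gamma(c)=p$ if and only if $\E_{\Q^\up}[c]\le p\le\E_{\Q^\dn}[c]$.
\end{itemize}
\end{thm}

Thus the largest possible improvement of the upper bound is the usual MOT bound minus $\E_{\Q^\up}[c]$. It can be computed before any intermediate price is observed.

The same interval measures how much a local volatility price depends on the way in which the call surface is interpolated between maturities. Call $\Gamma$ \emph{continuous} if $T=[t_1,t_n]$ and $t\mapsto C_{\gamma_t}(z)$ is continuous for each $z$. By \cite[Theorem~1.3]{Low}, a continuous $\Gamma$ is fitted by exactly one martingale law $\mathbb L_\Gamma$ that is strong Markov and almost-continuous in the sense of \cite[Definition~1.1]{Low}. This is the local volatility model whenever the latter applies. By \cite[Theorem~1.4]{Low}, pointwise convergence of the call prices implies convergence of the finite-dimensional distributions of $\mathbb L_\Gamma$.

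\begin{cor}\label{cor_lv}
Under Assumption~\ref{asu},
\[
\big\{\E_{\mathbb L_\Gamma}[c]~\big|~\Gamma\text{ is a continuous interpolation}\big\}=\big[\E_{\Q^\up}[c],\,\E_{\Q^\dn}[c]\big].
\]
\end{cor}

\begin{rem}
The optimal marginals typically have an atom and a gap in their support. Theorem~\ref{thm_main} is thus a sharp ceiling for the improvement, not a prediction for market data. The forward start straddle $|x_2-x_1|$ does not satisfy Assumption~\ref{asu}, and we do not determine its largest improvement.
\end{rem}

\subsection{A Characterization of Coinciding Price Bounds}

The bounds coincide for all path-dependent payoffs exactly when $\M(\Gamma)$ is a singleton. We express this in terms of call prices. Fix an interpolation $\Gamma$, write $C_t:=C_{\gamma_t}$, and let $\conv$ denote the largest convex minorant. Given dates $s=r_0<\dots<r_N=t$ in $T$ and a measure $\xi\le\gamma_s$, set
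\begin{equation}\label{eq_V}
V_0:=C_\xi,\qquad V_j:=\conv\big(V_{j-1}+C_{r_j}-C_{r_{j-1}}\big),\quad j=1,\dots,N.
\end{equation}
Let $V_{s,t}[\xi]$ be the pointwise infimum of $V_N$ over all such sequences of dates. For finite $T$ the infimum is attained by using all dates in $[s,t]$. The recursion is the potential form \cite{BHN} of the iterated shadow of $\gamma_s-\xi$ from \cite{NST,BHJ}.

\begin{thm}\label{thm_unique}
For every interpolation $\Gamma$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The set $\M(\Gamma)$ has exactly one element.
\item[(ii)] For all $s<t$ in $T$ and all $x\in\R$, we have $V_{s,t}[\gamma_s|_{(-\infty,x]}]+V_{s,t}[\gamma_s|_{(x,\infty)}]=C_t$.
\end{itemize}
If $\mu_1$ has no atoms, they are also equivalent to each of the following.
\begin{itemize}
\item[(iii)] For all $t>t_1$ in $T$, we have $V_{t_1,t}[\mu_1/2]=C_t/2$.
\item[(iv)] The family $\Gamma$ is an extreme point of the set of all families of probability measures on the index set $T$ that start from $\mu_1$ and increase in convex order.
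\end{itemize}
Moreover, if $\mu_1$ has no atoms, then for every interpolation, all $t>t_1$ in $T$ and all $z\in\R$,
\begin{equation}\label{eq_diam}
\sup_{\Q,\Q'\in\M(\Gamma)}\Big\|\E_\Q[(S_t-z)^+|S_{t_1}]-\E_{\Q'}[(S_t-z)^+|S_{t_1}]\Big\|_{L^1(\mu_1)}=4V_{t_1,t}[\mu_1/2](z)-2C_t(z).
\end{equation}
\end{thm}

The implication (iv)$\Rightarrow$(i) and the description of extreme families by shadows are due to \cite{BHJ}, see also \cite[Section~5]{Low}. We add the converse implication, the criterion (ii) for arbitrary initial laws, and the formula \eqref{eq_diam}. The latter gives the uncertainty about the conditional call prices that remains after calibration to $\Gamma$.

\subsection{Financial Markets with a Finite Number of Maturities}

In \cite[Section~2.4]{Ses}, finitely many quoted strikes are converted into finitely supported marginals. For such marginals, finitely many additional maturities give the full improvement. We state the result for the upper bound. The statement for the lower bound follows by reflection.

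\begin{prop}\label{prop_finite}
Let $c$ satisfy Assumption~\ref{asu}.
\begin{itemize}
\item[(i)] Suppose that $\mu_i$ is supported on $m_i\ge2$ points for $i=2,\dots,n$. Then there is an interpolation $\Gamma$, not depending on $c$, with at most $m_{i+1}-2$ dates in each interval $(t_i,t_{i+1})$ and with $\underline\Pi_\Gamma(c)=\overline\Pi_\Gamma(c)=\E_{\Q^\up}[c]$.
\item[(ii)] Suppose that $n=2$, that $I$ is compact with length $|I|>0$, and that $c$ is three times continuously differentiable. For every $N\ge1$ there is an interpolation $\Gamma$, not depending on $c$, with $N$ intermediate dates and with
\[
0\le\overline\Pi_\Gamma(c)-\E_{\Q^\up}[c]\le\frac{|I|}{4(N+1)^2}\int_{I^2}\partial_x\partial_y^2c(x,y)\D x\D y .
\]
\end{itemize}
\end{prop}

\section{Examples}\label{sec_examples}

\begin{exa}[Uniform marginals]
Let $n=2$, $\mu_1=\mathcal U([-1,1])$, $\mu_2=\mathcal U([-2,2])$ and $c(x,y)=x(y-x)^2$, as in \cite[Section~3.2.1]{Ses}. Without intermediate marginals the price interval is $[-\frac12,\frac12]$. The intermediate marginal $\mathcal U(\{-1,1\})$ considered there lowers the upper bound to $0$.

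Write $x=G_{\mu_1}(u)=\sin\varphi-\cos\varphi$ with $\varphi\in(0,\pi/2)$. For $z\ge-2\cos\varphi$, the supremum in \eqref{eq_Lambda} is attained at $a=-2\cos\varphi$ and equals $2/\sin\varphi$. On this range $\Lambda_{\mu_1,\mu_2}(u,z)$ is proportional to $e^\varphi\sin\varphi$, and its derivative in $u$ is proportional to $e^\varphi$. This gives the following description of $\Q^\up$. Given $S_{t_1}=\sin\varphi-\cos\varphi$, draw a standard exponential variable $E$. If $\varphi+E<\pi/2$, set $S_{t_2}=-2\cos(\varphi+E)$. Otherwise draw $S_{t_2}$ uniformly from $[0,2]$. Then
\[
w(\varphi):=\E_{\Q^\up}[S_{t_2}^2\,|\,S_{t_1}=x]=2+\tfrac25\cos2\varphi-\tfrac45\sin2\varphi-\tfrac4{15}e^{\varphi-\pi/2}.
\]
Since $x\,\mu_1(\mathrm{d}x)=-\frac12\cos2\varphi\D\varphi$ and $\mu_1$ has third moment zero, we obtain
\[
\E_{\Q^\up}[c]=-\frac12\int_0^{\pi/2}w(\varphi)\cos2\varphi\D\varphi=-\frac{\pi}{20}-\frac2{75}\big(1+e^{-\pi/2}\big)=:-p^*,\qquad p^*\approx0.189 .
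\]
By symmetry $\E_{\Q^\dn}[c]=p^*$. Hence no set of intermediate marginals pushes the upper bound below $-p^*$ or the lower bound above $p^*$. Every price in $[-p^*,p^*]$ is enforced by some interpolation.
\end{exa}

\begin{exa}[The role of atoms]
Let $T=[0,1]$ and $\gamma_t=(1-t)\delta_0+\frac t2(\delta_{-1}+\delta_1)$. A martingale with these marginals is absorbed at $\pm1$ and leaves $0$ in both directions with equal probability, so its law is unique. However, $(\gamma_t)$ is the midpoint of $(\gamma_{t^2})$ and $(\gamma_{2t-t^2})$. Thus (i) does not imply (iv) in Theorem~\ref{thm_unique} if atoms are allowed.
\end{exa}

\section{Proofs}\label{sec_proofs}

\subsection{Auxiliary Results}

We use three elementary facts.
\begin{itemize}
\item[(F1)] Let $(Z,Z')$ be a martingale with $\E[(w-Z)^+]=\E[(w-Z')^+]$. Then, almost surely, $Z\ge w$ implies $Z'\ge w$, and $Z\le w$ implies $Z'\le w$. This is the equality case of Jensen's inequality.
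\item[(F2)] Let $\eta\preceq\eta'$ be carried by a Borel set $X$, and let $\phi$ be convex on $X$ and integrable for both measures. Then $\int\phi\D\eta\le\int\phi\D\eta'$. To see this, take a martingale coupling \cite{Str}. At a smallest or largest point of $X$ its kernel is a Dirac mass, and at every other point of $X$ the function $\phi$ has a supporting line.
\item[(F3)] On a set of laws with fixed one-dimensional marginals, $\Q\mapsto\E_\Q[g]$ is weakly continuous if $g$ is continuous and bounded as in Assumption~\ref{asu}~(i). This follows from uniform integrability. The same holds for $g(x,y)=\one_A(x)(y-z)^+$ with $A$ Borel, by truncating and approximating $\one_A$ in $L^1$.
\end{itemize}

\begin{lem}\label{lem_finite}
Let $\Gamma$ be an interpolation, and let $g$ be a payoff as in \textup{(F3)} that depends on finitely many dates in $T$. Then $\overline\Pi_\Gamma(g)=\inf_{T'}\overline\Pi_{\Gamma|T'}(g)$, where $T'$ ranges over the finite subsets of $T$ containing these dates and $t_1,\dots,t_n$.
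\end{lem}

\begin{proof}
Let $v$ be the infimum. Restricting models to $T'$ gives $\overline\Pi_\Gamma(g)\le v$. The sets $\{\Q\in\M(\Gamma|T'):\E_\Q[g]\ge v\}$ are nonempty and compact, and they form a projective system. Their projective limit is therefore nonempty. By Kolmogorov's extension theorem, any of its elements defines some $\Q\in\M(\Gamma)$ with $\E_\Q[g]\ge v$.
\end{proof}

In the rest of the paper $\pi$ denotes a probability measure on $\R^2$. We say that $\pi$ is \emph{TP} (totally positive of order three) if
\[
\det\big(\pi(A_i\times B_j)\big)_{i,j\le k}\ge0
\]
for $k\le3$ and all intervals $A_1<\dots<A_k$ and $B_1<\dots<B_k$ of the form $(a,b]$. This property is preserved if we exchange the two coordinates or reflect both of them.

For $a\le b$, the \emph{sweep} $K_{a,b}$ is the martingale kernel that sends each $x\in(a,b)$ to $\{a,b\}$ and leaves all other points in place. The function $K_{a,b}\phi$ agrees with $\phi$ outside $(a,b)$ and is affine on $[a,b]$, so it is convex if $\phi$ is. In the same way, $P_{\mu K_{a,b}}$ agrees with $P_\mu$ outside $(a,b)$ and is affine on $[a,b]$.

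The next two lemmas are versions for measures of classical facts on total positivity \cite{Kar}.

\begin{lem}\label{lem_tp}
\begin{itemize}
\item[(i)] For every probability measure $\mu$, the coupling $\mu\otimes K_{a,b}$ is TP.
\item[(ii)] If $(X,Z,Y)$ is a Markov chain and the laws of $(X,Z)$ and $(Z,Y)$ are TP, then the law of $(X,Y)$ is TP.
\item[(iii)] Weak limits of TP measures are TP.
\end{itemize}
\end{lem}

\begin{proof}
(i) By multilinearity it suffices to show $\det(K_{a,b}(x_i,B_j))\ge0$ for $x_1<\dots<x_k$. For $y_1\le\dots\le y_k$, the determinant $d(y):=\det(\one_{B_j}(y_i))$ is $0$ or $1$. If at most one $x_i$ lies in $(a,b)$, our determinant is an average of such values. If exactly two points $x_i<x_{i+1}$ lie there, it equals $\frac{x_{i+1}-x_i}{b-a}\,d(y)$, where $y$ arises from $x$ by replacing these points by $a$ and $b$. If three points lie there, the rows are linearly dependent.

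(ii) Let $J$ run through the dyadic intervals of length $2^{-m}$ in $(-m,m]$ with $\PP(Z\in J)>0$. By the Cauchy--Binet formula, the matrix with entries
\[
\sum_J\frac{\PP(X\in A_i,Z\in J)\,\PP(Z\in J,Y\in B_j)}{\PP(Z\in J)}
\]
has a nonnegative determinant. By martingale convergence, the entries tend to $\E[\PP(X\in A_i|Z)\PP(Y\in B_j|Z)]=\PP(X\in A_i,Y\in B_j)$.

(iii) The determinants converge if no endpoint is an atom of a marginal of the limit. The general case follows by shifting all endpoints to the right by suitable $\varepsilon\downarrow0$.
\end{proof}

Given a disintegration $\pi=\mu\otimes\pi_x$, we write $k(x,z):=C_{\pi_x}(z)$ for the conditional call prices.

\begin{lem}\label{lem_kernel}
Let $\pi$ be TP. There is a Borel set $X_\pi$ with $\mu(X_\pi)=1$ such that for all $x\le x'$ in $X_\pi$:
\begin{itemize}
\item[(i)] $\pi_x$ is stochastically smaller than $\pi_{x'}$;
\item[(ii)] $k(x,a)\,k(x',z)\ge k(x,z)\,k(x',a)$ for all $a\le z$.
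\end{itemize}
If $\pi$ is a martingale coupling, we may also assume that $\pi_x$ has mean $x$ for $x\in X_\pi$, and that
\begin{itemize}
\item[(iii)] $k(\cdot,z)$ is convex and $1$-Lipschitz on $X_\pi$ for every $z$.
\end{itemize}
\end{lem}

\begin{proof}
Let $l\le3$, and let $f_1,\dots,f_l$ be linear combinations of $1$, $y$ and call payoffs with $\det(f_j(y_i))\ge0$ for all $y_1<\dots<y_l$. Discretizing $y$ and applying the Cauchy--Binet formula gives
\[
\det\Big(\int_{A_i\times\R}f_j(y)\,\pi(\mathrm{d}x,\mathrm{d}y)\Big)_{i,j\le l}\ge0
\]
for all intervals $A_1<\dots<A_l$ as above.

Consider the law of $y$ given that the first coordinate lies in the dyadic interval of length $2^{-m}$ around $x$. By martingale convergence, there is a set $X_\pi$ of full measure on which its mean and its call prices at rational strikes converge to those of $\pi_x$. The call prices then converge at all strikes. Hence $\det(\int f_j\D\pi_{x_i})\ge0$ for $x_1<\dots<x_l$ in $X_\pi$.

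For $a<z$, the pair $(1,(y-a)^+-(y-z)^+)$ gives (i), and the pair $((y-a)^+,(y-z)^+)$ gives (ii). The triple $(1,y,(y-z)^+)$ gives the convexity in (iii). Finally, by (i), both $k(x,z)$ and $x-k(x,z)=\int\min\{y,z\}\,\pi_x(\mathrm{d}y)$ are nondecreasing in $x$. This gives the Lipschitz bound.
\end{proof}

We now fix $\mu\preceq\nu$ and describe the upward interpolation in more detail. Write $P_\theta:=P_{\alpha_\theta}$ and let
\[
\ell_\theta(z):=\int_0^\theta\big(z-G_\nu(s)\big)\D s
\]
be the supporting line of $P_\nu$ with slope $\theta$. Then $P_\theta=\max\{P_\mu,\sup_{s\le\theta}\ell_s\}$. For $\theta\in(0,1)$ put
\[
a_\theta:=G_\nu(\theta),\qquad b_\theta:=\max\{z:\ell_\theta(z)\ge P_\mu(z)\}.
\]
The line $\ell_\theta$ touches $P_\nu$ at $a_\theta$. Hence $a_\theta\le b_\theta<\infty$, and
\begin{equation}\label{eq_shape}
P_\theta=P_\nu\text{ on }(-\infty,a_\theta],\qquad P_\theta=\ell_\theta\text{ on }[a_\theta,b_\theta],\qquad P_\theta=P_\mu\text{ on }[b_\theta,\infty).
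\end{equation}
In particular, $\alpha_\theta$ gives no mass to $(a_\theta,b_\theta)$.

The map $\theta\mapsto b_\theta$ is nondecreasing, since for $\theta<\theta'$ either $b_\theta\le a_{\theta'}$ or $\ell_{\theta'}(b_\theta)\ge\ell_\theta(b_\theta)$. It is right-continuous because $\ell$ is jointly continuous. Moreover $b_\theta\ge G_\mu(\theta)$, since the convex order gives $\int_0^\theta G_\nu\le\int_0^\theta G_\mu$ and hence $\ell_\theta\ge P_\mu$ at $G_\mu(\theta)$. Finally, $\theta\mapsto P_\theta$ is continuous for the supremum norm. Indeed, it is pointwise continuous, each $P_\theta$ is $1$-Lipschitz, and $P_\nu-P_\mu$ vanishes at infinity.

\begin{lem}\label{lem_forced}
Let $0\le\sigma<\tau\le1$. There is a kernel $\kappa$ such that $\alpha_\sigma\otimes\kappa$ is TP and the following holds. If $(M_\theta)_{\theta\in[\sigma,\tau]}$ is a martingale in any filtration $(\F_\theta)$ with $M_\theta\sim\alpha_\theta$, then the law of $M_\tau$ given $\F_\sigma$ is $\kappa(M_\sigma,\cdot)$.
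\end{lem}

\begin{proof}
Take $\sigma<\theta_1<\dots<\theta_m<\tau$. Write $a_j,b_j$ for $a_{\theta_j},b_{\theta_j}$, and set
\[
K_j:=K_{a_j,b_j},\qquad K:=K_1\cdots K_m,\qquad \xi_j:=\alpha_\sigma K_1\cdots K_j.
\]
Fix $z$, and define the convex functions $\phi_m:=(z-\cdot)^+$ and $\phi_{j-1}:=K_j\phi_j$. Since $M_{\theta_j}\notin(a_j,b_j)$ almost surely, we have $\phi_j(M_{\theta_j})=\phi_{j-1}(M_{\theta_j})$. Alternating this identity with Jensen's inequality gives
\begin{equation}\label{eq_sub}
\E[(z-M_\tau)^+|\F_\sigma]\ge\phi_0(M_\sigma)=P_{K(M_\sigma,\cdot)}(z).
\end{equation}
The two sides have expectations $P_\tau(z)$ and $P_{\xi_m}(z)$. We show that these are close.

Let $e_1:=\|P_{\theta_1}-P_\sigma\|_\infty$ and $e_j:=e_{j-1}+(\theta_j-\theta_{j-1})(a_j-a_{j-1})$. We claim that $P_{\xi_j}\ge P_{\theta_j}-e_j$. This is clear for $j=1$. For $j\ge2$, the difference $P_{\theta_j}-P_{\theta_{j-1}}$ vanishes outside $(a_{j-1},b_j)$ by \eqref{eq_shape}. At $w\in[a_{j-1},a_j]$ it is at most
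\[
\int_{\theta_{j-1}}^{\theta_j}\big(w-G_\nu(s)\big)^+\D s\le e_j-e_{j-1}.
\]
So the claim for $j-1$ implies the claim for $j$ outside $(a_j,b_j)$. It extends to $[a_j,b_j]$, because both $P_{\xi_j}$ and $P_{\theta_j}$ are affine there.

Consequently the $L^1$-distance of the two sides of \eqref{eq_sub} is at most $e_m+\|P_\tau-P_{\theta_m}\|_\infty$. This bound tends to zero along a sequence of partitions: first choose $\theta_1$ and $\theta_m$ close to $\sigma$ and $\tau$, and then make the mesh small. The corresponding kernels $K$ do not depend on the martingale. Hence the conditional put prices are functions of $M_\sigma$ that do not depend on the martingale either. At least one such martingale exists, and we let $\kappa$ be its transition kernel. Then $\alpha_\sigma\otimes K\to\alpha_\sigma\otimes\kappa$ weakly, and the limit is TP by Lemma~\ref{lem_tp}.
\end{proof}

We denote the coupling obtained for $\sigma=0$ and $\tau=1$ by $\pi^\up(\mu,\nu)$. For any martingale coupling $\pi$ of $\mu$ and $\nu$, we set
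\[
L_\pi(u,z):=\int_0^uk\big(G_\mu(v),z\big)\D v,\quad\text{so that}\quad L_\pi(F_\mu(s),z)=\int\one_{\{x\le s\}}(y-z)^+\,\pi(\mathrm{d}x,\mathrm{d}y).
\]
The following two lemmas are the core of the argument.

\begin{lem}\label{lem_upper}
If $\pi$ is a TP martingale coupling of $\mu$ and $\nu$, then $L_\pi\le\Lambda_{\mu,\nu}$.
\end{lem}

\begin{proof}
Write $L=L_\pi$. Let $u\in(0,1)$ with $x:=G_\mu(u)\in X_\pi$, and let $a\le z$. Integrating Lemma~\ref{lem_kernel}~(ii) over the smaller point gives
\begin{equation}\label{eq_ratio}
k(x,z)\,L(u,a)\ge k(x,a)\,L(u,z).
\end{equation}
Jensen's inequality and $L(1,a)=C_\nu(a)$ give
\begin{equation}\label{eq_jensen}
k(x,a)\ge(x-a)^+,\qquad L(u,z)\le L(u,a)\le R(u,a).
\end{equation}
Suppose that $L(u_0,z)>0$, since otherwise there is nothing to prove at $u_0$. Then $L(\cdot,z)$ is positive and absolutely continuous on $[u_0,1]$. By \eqref{eq_ratio} and \eqref{eq_jensen},
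\[
\partial_u\log L(u,z)\ge h(u,z)\qquad\text{for almost every }u\in[u_0,1].
\]
Integrating and using $L(1,z)=C_\nu(z)$ yields $L(u_0,z)\le\Lambda_{\mu,\nu}(u_0,z)$.
\end{proof}

\begin{lem}\label{lem_equal}
For $\pi=\pi^\up(\mu,\nu)$ we have $L_\pi=\Lambda_{\mu,\nu}$.
\end{lem}

\begin{proof}
Write $L=L_\pi$, and let $(M_\theta)_{\theta\in[0,1]}$ be a martingale with marginals $\alpha_\theta$. It is Markov by Lemma~\ref{lem_forced}. For $\theta\in(0,1)$, \eqref{eq_shape} allows us to apply (F1) to $(M_0,M_\theta)$ at $b_\theta$ and to $(M_\theta,M_1)$ at $a_\theta$. This has two consequences.

First, $M_0\ge b_\theta$ implies $M_\theta\ge b_\theta$ and then $M_1\ge a_\theta$. Thus
\begin{equation}\label{eq_support}
\pi_x\big([a_\theta,\infty)\big)=1\qquad\text{for $\mu$-almost every }x\ge b_\theta .
\end{equation}
Second, $M_0\le b_\theta$ implies $M_\theta=b_\theta$ or $M_\theta\le a_\theta$, and in the latter case $M_1\le a_\theta$. By the Markov property,
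\begin{equation}\label{eq_product}
k(x,z)=\PP(M_\theta=b_\theta|M_0=x)\,g_\theta(z)\qquad\text{for }z\ge a_\theta\text{ and $\mu$-almost every }x\le b_\theta,
\end{equation}
where $g_\theta(z):=\E[(M_1-z)^+|M_\theta=b_\theta]$, with $g_\theta:=0$ if the condition has probability zero.

For $u\in(0,1)$ let $\vartheta(u):=\inf\{\theta\in(0,1):b_\theta\ge G_\mu(u)\}$. This function is nondecreasing, and $\vartheta(u)\le u$. Apply \eqref{eq_support} for all rational $\theta$ and use the left-continuity of $G_\nu$. It follows that for all $u$ outside a null set we have $G_\mu(u)\in X_\pi$ and, if $\vartheta(u)>0$, the measure $\pi_{G_\mu(u)}$ is carried by $[a_{\vartheta(u)},\infty)$. Fix such a $u$, put $x:=G_\mu(u)$, and let $z$ satisfy $L(u,z)>0$. We claim that
\begin{equation}\label{eq_reverse}
k(x,z)\le h(u,z)\,L(u,z).
\end{equation}

\emph{Case $\theta:=\vartheta(u)>0$.} Set $a:=\min\{z,a_\theta\}$. The measure $\pi_x$ and almost all $\pi_{G_\mu(v)}$ with $v>u$ are carried by $[a,\infty)$. Therefore $k(x,a)=x-a$ and $L(u,a)=R(u,a)$. It remains to show equality in \eqref{eq_ratio}. This is trivial if $a=z$, so let $a=a_\theta<z$. By right-continuity, $b_\theta\ge x$. Hence \eqref{eq_product} gives
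\[
k(x',z)\,L(u,a)=k(x',a)\,L(u,z)\qquad\text{for $\mu$-almost every }x'\le x.
\]
Both sides are continuous in $x'\in X_\pi$ by Lemma~\ref{lem_kernel}~(iii). Since $x=G_\mu(u)$, we have $\mu((x-\varepsilon,x])>0$ for all $\varepsilon>0$. So the identity holds at $x'=x$. We obtain $k(x,z)/L(u,z)=(x-a)/R(u,a)\le h(u,z)$.

\emph{Case $\vartheta(u)=0$.} For $\theta\le1/2$ we have $P_\mu(x)\le P_\mu(b_\theta)=\ell_\theta(b_\theta)\le\ell_\theta(b_{1/2})$, and the right-hand side tends to $0$ as $\theta\downarrow0$. Hence $G_\mu=x$ on $(0,u]$, and $L(u,z)=u\,k(x,z)$. Letting $a\to-\infty$ in the definition of $h$ gives $h(u,z)\ge1/u$. This proves \eqref{eq_reverse}.

Together with the proof of Lemma~\ref{lem_upper}, \eqref{eq_reverse} shows that $\partial_u\log L=h$ almost everywhere on $\{L(\cdot,z)>0\}$. Thus $L=\Lambda_{\mu,\nu}$ on this set. If $C_\nu(z)=0$, both functions vanish identically. Otherwise let $u_0<1$ be the largest zero of $L(\cdot,z)$. Since $\Lambda_{\mu,\nu}(\cdot,z)$ is nondecreasing and tends to $0$ as $u\downarrow u_0$, it vanishes on $[0,u_0]$, as does $L(\cdot,z)$.
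\end{proof}

To pass to $n$ dates we replace one transition at a time. We use the fact that monotone and convexity-preserving kernels propagate directional convexity. This idea is known, see \cite{MS,JP}.

\begin{lem}\label{lem_replace}
Let $c$ satisfy Assumption~\ref{asu}. For martingale couplings $\pi_i$ of $\mu_i$ and $\mu_{i+1}$, let $J(\pi_1,\dots,\pi_{n-1})$ be the expectation of $c$ under their Markov concatenation. If all $\pi_i$ are TP, then
\[
J(\pi_1,\dots,\pi_{n-1})\ge J\big(\pi^\up(\mu_1,\mu_2),\dots,\pi^\up(\mu_{n-1},\mu_n)\big).
\]
\end{lem}

\begin{proof}
The couplings $\pi^\up$ are TP. It therefore suffices to show that $J$ does not increase if a single $\pi_l$ is replaced by $\pi^\up(\mu_l,\mu_{l+1})$. Let $(Y_1,\dots,Y_n)$ be the Markov chain. The replacement affects neither the law of $(Y_1,\dots,Y_l)$ nor that of $(Y_{l+1},\dots,Y_n)$.

\emph{Step 1: the future.} Let $\kappa_j$ be the kernel of $\pi_j$, and set $\Psi_n:=\psi_n$ and $\Psi_j:=\psi_j+\kappa_j\Psi_{j+1}$. Put $X_n:=I$. For $j=n-1,\dots,l+1$, choose a Borel set $X_j\subseteq I\cap X_{\pi_j}$ of full $\mu_j$-measure on which $\kappa_j(\cdot,X_{j+1})=1$ and $\Psi_j<\infty$. These choices make all integrals below finite.

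Let $p\le p'$ in $I^l$ and $f:=c(p',\cdot)-c(p,\cdot)$. We claim that
\begin{equation}\label{eq_convex}
y\mapsto\E[f(Y_{l+1},\dots,Y_n)\,|\,Y_{l+1}=y]\quad\text{is convex on }X_{l+1}.
\end{equation}
We integrate out the variables from last to first, starting with $f_n:=f$. Suppose that $f_{j+1}$ is directionally convex on $X_{l+1}\times\dots\times X_{j+1}$, and set
\[
H(y_{l+1},\dots,y_j,w):=\int f_{j+1}(y_{l+1},\dots,y_j,y)\,\kappa_j(w,\mathrm{d}y),\qquad w\in X_j.
\]
Lemma~\ref{lem_kernel}~(iii) says that $\kappa_j(w,\cdot)\preceq\lambda_1\kappa_j(w_1,\cdot)+\lambda_2\kappa_j(w_2,\cdot)$ whenever $w=\lambda_1w_1+\lambda_2w_2$ is a convex combination within $X_j$. By (F2), $H$ is convex in $w$. By Lemma~\ref{lem_kernel}~(i), it has increasing differences in each pair $(y_i,w)$. The remaining properties pass through the integral, so $H$ is directionally convex.

Define $f_j$ by setting $w=y_j$ in $H$. Increasing differences and convexity in the earlier variables are inherited. Convexity in $y_j$ follows, with the other variables suppressed, from
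\[
H(w,w)\le\sum_{i,i'=1}^2\lambda_i\lambda_{i'}H(w_i,w_{i'})\le\sum_{i=1}^2\lambda_iH(w_i,w_i).
\]
Here the first inequality uses separate convexity and the second uses increasing differences. By induction $f_{l+1}$ is convex, which is \eqref{eq_convex}.

\emph{Step 2: the past.} Take a finite partition of $\R$ into intervals that are closed on the right, the last one being unbounded. Let $A_1<\dots<A_m$ be those of positive $\mu_l$-mass, with right endpoints $s_i$. Let $\rho_i$ be the law of $(Y_1,\dots,Y_l)$ given $Y_l\in A_i$. By Lemma~\ref{lem_kernel}~(i), applied with the coordinates exchanged, the backward kernels of the chain are stochastically increasing on sets of full measure. Successive quantile couplings therefore give a coupling of $\rho_i$ and $\rho_{i+1}$ concentrated on $\{p\le p'\}$. Set
\[
\phi_i(y):=\int\E[c(p,Y_{l+1},\dots,Y_n)\,|\,Y_{l+1}=y]\,\rho_i(\mathrm{d}p).
\]
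These functions are $\mu_{l+1}$-integrable. By \eqref{eq_convex}, each difference $\phi_{i+1}-\phi_i$ is convex on $X_{l+1}$.

\emph{Step 3: comparison.} For any martingale coupling $\pi$ of $\mu_l$ and $\mu_{l+1}$, summation by parts gives
\begin{equation}\label{eq_parts}
\sum_{i=1}^m\int\one_{A_i}(x)\phi_i(y)\D\pi=\int\phi_m\D\mu_{l+1}-\sum_{i=1}^{m-1}\int\one_{\{x\le s_i\}}(\phi_{i+1}-\phi_i)(y)\D\pi .
\end{equation}
The mass and mean of $\pi((-\infty,s_i]\times\cdot)$ do not depend on $\pi$, and its call prices are $L_\pi(F_{\mu_l}(s_i),\cdot)$. By Lemmas~\ref{lem_upper} and~\ref{lem_equal}, this measure increases in convex order when $\pi_l$ is replaced by $\pi^\up(\mu_l,\mu_{l+1})$. By (F2), the replacement does not increase \eqref{eq_parts}.

The left side of \eqref{eq_parts} is the expectation of $c$ under the following law. Draw $(x,y)$ from $\pi$, draw the first $l$ coordinates from $\rho_i$ if $x\in A_i$, and run the chain forward from $y$. This law has marginals $\mu_1,\dots,\mu_n$. Along refining partitions that generate the Borel sets, it converges weakly to the Markov concatenation with $\pi$ in position $l$. To see this, test against a product of a bounded function of the past and a bounded function of the future, and use martingale convergence. By (F3), the inequality passes to the limit.
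\end{proof}

The last lemma restates the known optimality of iterated shadows \cite{BJ,NST,BHJ} in the form that we need.

\begin{lem}\label{lem_shadow}
For every interpolation $\Gamma$, all $s<t$ in $T$, all Borel sets $A$ and all $z\in\R$,
\[
\sup_{\Q\in\M(\Gamma)}\E_\Q[\one_A(S_s)(S_t-z)^+]=V_{s,t}[\gamma_s|_A](z).
\]
\end{lem}

\begin{proof}
Let $s=r_0<\dots<r_N=t$ be dates in $T$. For $\Q\in\M(\Gamma)$, the functions $U_j(z):=\E_\Q[\one_A(S_s)(S_{r_j}-z)^+]$ are convex. Jensen's inequality on $\{S_s\notin A\}$ gives $U_j-U_{j-1}\le C_{r_j}-C_{r_{j-1}}$. By induction, $U_j\le V_j$.

For the converse we may assume, by Lemma~\ref{lem_finite}, that $T$ is finite and that the $r_j$ are all its dates in $[s,t]$. We use the following result of \cite{BHN}. If $\eta\le\gamma\preceq\gamma'$, then $C_{\gamma'}-\conv(C_{\gamma'}-C_\eta)$ is the call function of a measure $\eta'\le\gamma'$ with $\eta\preceq\eta'$, namely the shadow of $\eta$ in $\gamma'$. Starting from $\eta_0:=\gamma_s|_{A^c}$, we obtain measures $\eta_j\le\gamma_{r_j}$ that increase in convex order and satisfy $C_{\eta_j}=C_{r_j}-V_j$. The measures $\gamma_{r_j}-\eta_j$ also increase in convex order, because $V_j\ge V_{j-1}$. Apply Strassen's theorem to both sequences, add the two martingale measures, and attach Markov transitions for the dates outside $[s,t]$. The resulting model has $U_N=V_N$.
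\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop_model}]
Apply Lemma~\ref{lem_forced} in each period, with the canonical filtration. It shows that every element of $\M(\Gamma^\up)$ is Markov, and that all elements have the same transitions. In particular, $(S_{t_i},S_{t_{i+1}})$ has law $\pi^\up(\mu_i,\mu_{i+1})$. Formula \eqref{eq_formula} is Lemma~\ref{lem_equal}. The statement on $\Gamma^\dn$ follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(i) The payoff $x\mapsto-c(-x)$ satisfies Assumption~\ref{asu} for the reflected marginals. Lemma~\ref{lem_replace} and its reflected version therefore give
\begin{equation}\label{eq_sandwich}
\E_{\Q^\up}[c]\le J(\pi_1,\dots,\pi_{n-1})\le\E_{\Q^\dn}[c]\qquad\text{whenever all $\pi_i$ are TP.}
\end{equation}
Let $\Gamma$ be an interpolation with finite $T$. Concatenate the couplings $\pi^\up$ of all pairs of consecutive marginals of $\Gamma$ to a Markov chain. This gives some $\Q\in\M(\Gamma)$. By Lemma~\ref{lem_tp}~(ii), the law of $(S_{t_i},S_{t_{i+1}})$ under $\Q$ is TP for each $i$. Thus \eqref{eq_sandwich} yields
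\[
\overline\Pi_\Gamma(c)\ge\E_\Q[c]\ge\E_{\Q^\up}[c],\qquad\underline\Pi_\Gamma(c)\le\E_\Q[c]\le\E_{\Q^\dn}[c].
\]
Lemma~\ref{lem_finite}, applied to $c$ and $-c$, extends the outer inequalities to all interpolations. By Proposition~\ref{prop_model}, equality holds for $\Gamma^\up$ and $\Gamma^\dn$, respectively.

(ii) Necessity follows from (i). For sufficiency we define a continuous interpolation $\Gamma^\lambda$ for each $\lambda\in[0,1]$. In the first half of each period it runs through $(\alpha_{\lambda\theta})_{\theta\in[0,1]}$. In the second half it runs through the downward interpolation of $(\alpha_\lambda,\mu_{i+1})$. By Lemma~\ref{lem_forced} and its reflected version, $\M(\Gamma^\lambda)$ has a single element $\Q^\lambda$. At the monitoring dates, $\Q^1$ agrees with $\Q^\up$ and $\Q^0$ agrees with $\Q^\dn$.

At each time, the call prices of $\Gamma^\lambda$ are continuous in $\lambda$. All marginals are dominated by $\mu_n$ in convex order, so they are uniformly integrable. Hence the laws $\Q^\lambda$ are relatively compact for the convergence of finite-dimensional distributions, and every limit point as $\lambda\to\lambda_0$ belongs to $\M(\Gamma^{\lambda_0})=\{\Q^{\lambda_0}\}$. By (F3), the map $\lambda\mapsto\E_{\Q^\lambda}[c]$ is continuous. The intermediate value theorem concludes the proof.
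\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_lv}]
By uniqueness, $\mathbb L_{\Gamma^\lambda}=\Q^\lambda$. So every point of the interval is attained.

Conversely, let $\Gamma$ be continuous. Take partitions of $[t_1,t_n]$ that contain the monitoring dates and have mesh tending to zero. Let $\Gamma_m$ agree with $\Gamma$ on the $m$-th partition and follow the upward interpolation in between. By monotonicity and continuity in time, the call prices of $\Gamma_m$ converge to those of $\Gamma$. The only model for $\Gamma_m$ is Markov with TP transitions, by Lemmas~\ref{lem_forced} and~\ref{lem_tp}. Hence \eqref{eq_sandwich} applies to $\mathbb L_{\Gamma_m}$. The claim follows from \cite[Theorem~1.4]{Low} and (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unique}]
By Lemma~\ref{lem_shadow}, the difference between the upper and the lower price of $\one_A(S_s)(S_t-z)^+$ is
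\begin{equation}\label{eq_width}
V_{s,t}[\gamma_s|_A](z)+V_{s,t}[\gamma_s|_{A^c}](z)-C_t(z).
\end{equation}
Hence (ii) holds if and only if all elements of $\M(\Gamma)$ have the same two-dimensional distributions. In particular, (i) implies (ii).

\medskip\noindent\framebox{(ii) $\Rightarrow$ (i)}
It suffices to show that every $\Q\in\M(\Gamma)$ is Markov. Fix $r_1<\dots<r_l<s<t$ in $T$ and a bounded Borel function $f$. Define the bounded path functionals
\begin{align*}
Z&:=\E_\Q[f(S_t)|S_{r_1},\dots,S_{r_l},S_s]-\E_\Q[f(S_t)|S_s],\\
H_j&:=\tanh S_{r_j}-\E_\Q[\tanh S_{r_j}|S_s],\qquad j=1,\dots,l.
\end{align*}
Let $S$ and $S'$ both have law $\Q$, with $S_s=S'_s$, and let them be conditionally independent given this common value. Fix $j$ and a small $\varepsilon\ge0$, and change the measure by the density $1+\varepsilon H_j(S)Z(S')$. Both factors have conditional mean zero given $S_s$, so $S$ and $S'$ still have law $\Q$.

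Let $\widetilde S$ follow $S$ up to time $s$ and $S'$ afterwards. Before the change of measure, $(S'_r)_{r\ge s}$ is a martingale in the filtration generated by $S$ up to $s$ and $S'$ up to $r$. The density is measurable at time $s$ in this filtration, so the same holds afterwards. Thus the law of $\widetilde S$ belongs to $\M(\Gamma)$ for every small $\varepsilon$.

The expectation of $\tanh(\widetilde S_{r_j})f(\widetilde S_t)$ is affine in $\varepsilon$ with slope
\[
\E_\Q\big[\E_\Q[H_j^2|S_s]\;\E_\Q[Z^2|S_s]\big].
\]
By (ii) this slope is zero for each $j$. So $Z=0$ outside the event on which $\E_\Q[H_j^2|S_s]=0$ for all $j$. This event belongs to $\sigma(S_s)$, and on it all $S_{r_j}$ are functions of $S_s$. Hence $Z=0$ there as well, and $\Q$ is Markov.

\medskip
From now on assume that $\mu_1$ has no atoms, and write $V:=V_{t_1,t}$.

\medskip\noindent\framebox{Formula \eqref{eq_diam} and (i) $\Rightarrow$ (iii)}
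A function $g$ with $\mu_1$-mean zero has $L^1$-norm $2\sup_A\int_Ag\D\mu_1$. So the left side of \eqref{eq_diam} is twice the supremum of \eqref{eq_width} over $A$, with $s=t_1$. The operation $\conv$ is monotone, concave and $1$-Lipschitz for the supremum norm. Hence $V[\xi]$ is concave in $\xi$ and $1$-Lipschitz in $C_\xi$. Concavity gives
\[
V[\mu_1|_A]+V[\mu_1|_{A^c}]\le2V[\mu_1/2].
\]
For $A_m:=\{x:\lfloor2mF_{\mu_1}(x)\rfloor\text{ is even}\}$, both $\mu_1|_{A_m}$ and $\mu_1|_{A_m^c}$ have mass $1/2$ and converge to $\mu_1/2$ in the Wasserstein distance of order one. Their call prices therefore converge uniformly, and the bound is attained in the limit. This proves \eqref{eq_diam}, which shows that (i) implies (iii).

\medskip\noindent\framebox{(iii) $\Rightarrow$ (iv)}
Let $\Gamma$ be the midpoint of two families as in (iv), with call prices $C'_t$ and $C''_t$. The convex functions $C'_{r_j}/2$ start from $C_{\mu_1/2}$, and their increments are at most those of $C_{r_j}$. As in Lemma~\ref{lem_shadow}, we get $C'_t/2\le V[\mu_1/2]=C_t/2$. In the same way $C''_t\le C_t$. Hence $C'_t=C''_t=C_t$.

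\medskip\noindent\framebox{(iv) $\Rightarrow$ (i)}
This is proved in \cite{BHJ}, and we include a short argument. Suppose that $\Q,\Q'\in\M(\Gamma)$ have the same $l$-dimensional distributions, which is true for $l=1$. Let $B$ be an event that depends on $l$ dates, the last of which is $s$. For $t\ge s$ put $\xi_t:=\Q(B,S_t\in\cdot)$ and $\xi'_t:=\Q'(B,S_t\in\cdot)$, so that $\xi_s=\xi'_s$. The families $\xi_t+(\gamma_t-\xi'_t)$ and $\xi'_t+(\gamma_t-\xi_t)$, extended by $\gamma_t$ for $t<s$, increase in convex order and have midpoint $\Gamma$. By (iv), $\xi_t=\xi'_t$. Hence the $(l+1)$-dimensional distributions agree, and $\Q=\Q'$ by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_finite}]
Consider one period with marginals $\mu\preceq\nu$. Given $0\le\theta_1\le\dots\le\theta_N\le1$, define $\xi_0:=\mu$ and
\[
P_{\xi_j}:=\max\{P_\mu,\ell_{\theta_1},\dots,\ell_{\theta_j}\}.
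\]
Slopes $0$ and $1$ have no effect, because $\ell_0,\ell_1\le P_\mu$. The set $\{\ell_{\theta_j}>P_{\xi_{j-1}}\}$ is a bounded open interval, possibly empty, and $\xi_j$ gives it no mass. Outside this interval the put prices of $\xi_{j-1}$ and $\xi_j$ agree. By (F1), every martingale passes from $\xi_{j-1}$ to $\xi_j$ by the sweep of this interval, whatever its past. So there is only one martingale law with marginals $\xi_0,\dots,\xi_N$.

(i) Let $\nu$ have atoms $y_1<\dots<y_m$, and take $\theta_j:=F_\nu(y_j)$ for $j=1,\dots,m-1$. The map $s\mapsto\ell_s$ is affine between consecutive points of $\{0,\theta_1,\dots,\theta_{m-1},1\}$. Hence $\xi_j=\alpha_{\theta_j}$ and $\xi_{m-1}=\nu$. Keeping only $\xi_1,\dots,\xi_{m-2}$ in each period gives a finite subfamily of $\Gamma^\up$ with a unique model. This model is the restriction of $\Q^\up$.

(ii) The first inequality is Theorem~\ref{thm_main}. For the second, consider the monotone curve of all $(\theta,a)\in[0,1]\times I$ such that $\ell_\theta$ touches $P_\nu$ at $a$. Cut it into $N+1$ pieces, on each of which $\Delta\theta+\Delta a/|I|=2/(N+1)$. Let $\theta_1,\dots,\theta_N$ be the slopes at the cuts. Between two points of tangency, a convex function exceeds the larger of the two tangents by at most $\Delta\theta\,\Delta a/4$. With $\xi:=\xi_N$ we therefore have
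\[
0\le C_\nu-C_\xi=P_\nu-P_\xi\le\varepsilon:=\frac{|I|}{4(N+1)^2}.
\]
For $\theta_j\in(0,1)$, the line $\ell_{\theta_j}$ supports $P_\xi$ at $a_{\theta_j}$. It dominates the later lines to the left of $a_{\theta_j}$ and the earlier lines to the right. Hence $\xi_j$ is the member with parameter $\theta_j$ of the upward interpolation of $(\mu,\xi)$. The martingale through $\xi_0,\dots,\xi_N$ thus has end-point law $\pi^\up(\mu,\xi)$.

Let $\Gamma$ have the intermediate marginals $\xi_1,\dots,\xi_N$, and let $\pi$ be the law of $(S_{t_1},S_{t_2})$ under some $\Q\in\M(\Gamma)$. Jensen's inequality and Lemma~\ref{lem_equal} give $L_\pi\ge\Lambda_{\mu,\xi}$.

Next we compare $\Lambda_{\mu,\xi}$ with $\Lambda:=\Lambda_{\mu,\nu}$. Let $\widetilde R$ and $\widetilde h$ be the functions in \eqref{eq_Lambda} for the pair $(\mu,\xi)$, so that $\widetilde R\ge R-\varepsilon$. Suppose that $\Lambda(u,z)>\varepsilon$ and $a\le z$. By \eqref{eq_jensen} we have $R(u,a)\ge\Lambda(u,z)$, and therefore
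\[
\frac{\Lambda(u,z)}{R(u,a)}\ge\frac{\Lambda(u,z)-\varepsilon}{R(u,a)-\varepsilon}\ge\frac{\Lambda(u,z)-\varepsilon}{\widetilde R(u,a)}.
\]
Thus $\partial_u(\Lambda-\varepsilon)=h\Lambda\ge\widetilde h\,(\Lambda-\varepsilon)$ almost everywhere on $\{\Lambda(\cdot,z)>\varepsilon\}$. Since $\Lambda(1,z)-\varepsilon\le C_\xi(z)$, integration gives $\Lambda-\varepsilon\le\Lambda_{\mu,\xi}\le L_\pi$.

Finally, integrate by parts once in $x$ and twice in $y$. The boundary terms are the same for all martingale couplings of $\mu$ and $\nu$, so
\[
\E_\Q[c]-\E_{\Q^\up}[c]=\int_{I^2}\partial_x\partial_y^2c(x,y)\,(\Lambda-L_\pi)\big(F_\mu(x),y\big)\D x\D y\le\varepsilon\int_{I^2}\partial_x\partial_y^2c(x,y)\D x\D y.\qedhere
\]
\end{proof}

\end{document}
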